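# Continuous *indetermination* and the price of a margin-free copula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $d$ densities on $[0,1]$, bounded by $H$, whose *indetermination* coupling is nonnegative. This coupling minimizes the average likelihood, but its copula depends on the margins. We determine the worst-case factor lost when the copula is chosen in advance. Without further assumption, no finite family of copulas does better than independence, which loses a factor of order $H^{d-1}$. For nonincreasing densities, the best copula loses a factor of order $\sqrt H$ when $d=2$. We find the exact exponent of $H$ for every fixed $d$: it is $\sqrt d+O(1)$, and it is an integer except in dimensions $2,6,12,20,\dots$ Finally, for nonincreasing densities, the number of copulas needed to stay within a sufficiently large constant factor of indetermination is of order $H^{(d-1)/2}$.

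## 1 Introduction

The average likelihood $\overline L(\pi,\pi)=\int\pi^2$ of a density $\pi$ is the continuous counterpart of the probability that two independent draws match. Minus its logarithm is the Rényi entropy of order two. Among the couplings of two densities $f$ and $g$ on $[0,1]$, it is minimized by the *indetermination* coupling
$$\pi^+(x,y)=f(x)+g(y)-1,$$
provided this function is nonnegative.

Discrete indetermination goes back to Marcotorchino [9], and its matching properties are studied in [3]. The discrete problem without the positivity condition is solved by Calvillo and Romero [6] and, with explicit multipliers, by Bertrand [2]. An indetermination copula was proposed in [8]. Bertrand, Broniatowski and Marcotorchino [4] then showed that it exists only locally: the copula of $\pi^+$ changes with the margins. Shannon entropy behaves differently, since the independence copula maximizes it for all margins.

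The result of [4] excludes an exact margin-free copula. It leaves open whether one copula, or a short list of them, could be nearly optimal for all margins. To our knowledge, no bound on this loss has been given. We settle its order of magnitude for $d$ margins that are bounded by $H$ and satisfy the positivity condition. The *price* of a copula is the largest ratio between the average likelihood it produces and that of indetermination.

We first show that, over all such margins, the least price is exactly
$$\frac1H\Big(1+\frac{H-1}{d}\Big)^d .$$
Independence attains it, and no finite list of copulas improves on it (Theorem 1).

The answer changes when each density is sorted in nonincreasing order before the copula is applied. Let $m$ be the integer nearest to $\sqrt d$. For fixed $d$, the least price is then of order $H^{m-1}$, unless $d=m(m+1)$. In those dimensions it is of order $H^{m-2/(d+1)}$ if $d\ge6$, and $H^{1/2}$ if $d=2$ (Theorem 2). The first exponents of $H$ are as follows.

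| $d$ | 2 | 3, 4, 5 | 6 | 7, …, 11 | 12 | 13, …, 19 |
|---|---|---|---|---|---|---|
| independence | 1 | 2, 3, 4 | 5 | 6, …, 10 | 11 | 12, …, 18 |
| best copula | 1/2 | 1 | 12/7 | 2 | 37/13 | 3 |

We also quantify how local the indetermination copula is. For sorted margins, reaching a sufficiently large constant price takes a list of order $H^{(d-1)/2}$ copulas (Theorem 3).

A good copula must prevent too many coordinates from being small together. This is related to mutual exclusivity [7] and to pairwise countermonotonicity, which is impossible for three uniform variables (see [10]). We use a weaker requirement, namely that any $k$ coordinates sum to at least one. Aharoni, Holzman and Krivelevich [1] use random vectors satisfying the opposite inequality to round fractional covers of hypergraphs, and the same threshold $k(k-1)$ appears in their work. Here the copula must also have a controlled density, and this produces the fractional exponents.

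Section 2 defines the price and treats unsorted margins. Section 3 studies a single copula for sorted margins, and Section 4 studies lists of copulas. The longest lower bound is proved in the appendix.

## 2 Copulas and average likelihood

Throughout, $d\ge2$ and $H>1$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants depending only on $d$. We write $e_B$ for the uniform probability density on a set $B$.

### 2.1 Indetermination of several margins

**Definition 1 (Eligible margins).** Let $\mathcal E_d(H)$ be the set of tuples $f=(f_1,\dots,f_d)$ of densities on $[0,1]$ for which there exist $s_1,\dots,s_d\ge0$ with
$$1-s_i\le f_i\le H,\qquad \sum_i s_i\le1. \tag{1}$$
Let $\mathcal D_d(H)$ be the subset of *sorted* margins, for which every $f_i$ is nonincreasing.

Apart from the bound $H$, condition (1) says that
$$\pi^+(x)=\sum_i f_i(x_i)-(d-1)$$
is nonnegative. For $d=2$ it is the condition $\min f_1+\min f_2\ge1$ of [4]. The minimality proved there extends directly.

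**Property 1 (Minimal average likelihood).** *For $f\in\mathcal E_d(H)$, the density $\pi^+$ minimizes $\int\pi^2$ among couplings of $f$. The minimum is*
$$\Lambda(f)=\sum_i\|f_i\|_2^2-(d-1).$$
*Moreover, $\|f_i\|_2^2\le1+(H-1)s_i$ and $1\le\|f_i\|_2^2\le\Lambda(f)\le H$.*

*Proof.* Every coupling $\pi$, including $\pi^+$, satisfies $\int\pi\pi^+=\Lambda(f)$. Hence $\int\pi^2=\Lambda(f)+\int(\pi-\pi^+)^2$. As in [5], the first bound follows by expanding $\int(H-f_i)(f_i-1+s_i)\ge0$. The others follow from it and from the Cauchy–Schwarz inequality. ∎

### 2.2 The price of a family of copulas

Let $F_i$ be the cumulative distribution function of $f_i$. For a copula $\mathbf C$, let $L(\mathbf C,f)$ be the average likelihood of the law $\mathbf C(F_1,\dots,F_d)$, with value $+\infty$ if this law has no density.

A coupling with a density is absolutely continuous with respect to the product of its margins, so its copula has a density too. We therefore only need to consider copulas with a density $c$. The coupling then has density $c(F_1,\dots,F_d)\prod_i f_i$, and a change of variables gives
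$$L(\mathbf C,f)=\int_{[0,1]^d}c^2\,\Phi,\qquad \Phi(u)=\prod_i\phi_i(u_i),\qquad \phi_i=f_i\circ F_i^{-1}. \tag{2}$$
We call $\phi_i$ the *weight* of $f_i$. It satisfies $\phi_i\le H$ and $\int\phi_i=\|f_i\|_2^2\le\Lambda(f)$.

**Definition 2 (Price).** The price of a finite family $\mathcal C$ of copulas on a class $\mathcal F$ of margins is
$$\sup_{f\in\mathcal F}\ \min_{\mathbf C\in\mathcal C}\ \frac{L(\mathbf C,f)}{\Lambda(f)}.$$
The family may depend on $d$ and $H$.

**Example (Two-level margins).** For $0\le t\le1$ and $1<h\le H$, let $g_{t,h}$ equal $h$ on $[0,t/(h-1+t)]$ and $1-t$ elsewhere. It is a nonincreasing density with $\|g_{t,h}\|_2^2=1+(h-1)t$. Its weight $\phi$ equals $h$ up to $ht/(h-1+t)$. In particular,
$$\phi=h\ \text{ on }\ \Big(0,\ t+\frac{t(1-t)}h\Big),\qquad \phi\ge1-t\ \text{ everywhere}. \tag{3}$$
A tuple $(g_{t_i,h_i})_i$ belongs to $\mathcal D_d(H)$ whenever $\sum_i t_i\le1$.

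### 2.3 Optimality of independence for unsorted margins

**Theorem 1.** *Every finite family of copulas has price at least*
$$\kappa=\frac1H\Big(1+\frac{H-1}d\Big)^d$$
*on $\mathcal E_d(H)$. The independence copula has price exactly $\kappa$, and no other single copula does.*

*Proof.* Put $V=\Lambda(f)-1\le H-1$. Independence has average likelihood $\prod_i\|f_i\|_2^2\le(1+V/d)^d$. Since $(1+V/d)^d/(1+V)$ is nondecreasing in $V\ge0$, its price is at most $\kappa$.

Conversely, let $\phi$ be the weight of $g=g_{1/d,H}$. Let every component of $f^{(n)}$ be $x\mapsto g(\{nx\})$, where braces denote the fractional part. Then $f^{(n)}\in\mathcal E_d(H)$, $\Lambda(f^{(n)})=H$, and the weights are $u\mapsto\phi(\{nu\})$. By periodicity, their product converges weakly-$*$ in $L^\infty$ to the constant $(\int\phi)^d=\kappa H$. Truncating $c^2$ if necessary, (2) gives
$$\liminf_n\frac{L(\mathbf C,f^{(n)})}{H}\ge\kappa\int c^2\ge\kappa .$$
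The last inequality is strict unless $c=1$ almost everywhere. The same sequence serves for all members of a finite family. ∎

**Remark 1 (Sorting).** Every density on $[0,1]$ is almost everywhere of the form $f_i^*\circ S_i$, with $f_i^*$ nonincreasing and $S_i$ measure preserving [11]. If $\pi$ couples the $f_i^*$, then $\pi(S_1x_1,\dots,S_dx_d)$ couples the $f_i$ and has the same average likelihood. Thus the price on $\mathcal D_d(H)$ is the price on all of $\mathcal E_d(H)$ of the rule "sort, then apply the copula". Sorting does not change the average likelihood of independence.

## 3 A single copula for sorted margins

Let $R_d(H)$ be the infimum of the prices of single copulas on $\mathcal D_d(H)$.

**Theorem 2.** *Let $m$ be the positive integer such that $m(m-1)<d\le m(m+1)$. Then*
$$R_d(H)\asymp\begin{cases}H^{m-1}&\text{if } d<m(m+1),\\[2pt] H^{\,m-\frac2{d+1}}&\text{if } d=m(m+1)\ge6.\end{cases}$$
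*In the remaining case $d=2$,*
$$\tfrac14\sqrt H\le R_2(H)\le8\sqrt H .$$

### 3.1 Lower bounds

Fix a copula $\mathbf C$ with density $c$. Let $U$ be a random vector with this density, and put
$$M=\sup_{f\in\mathcal D_d(H)}L(\mathbf C,f).$$
Since $\Lambda\le H$, the price of $\mathbf C$ is at least $M/H$.

**Lemma 1 (Lower orthants).** *If $I\subset\{1,\dots,d\}$, $t_i\ge0$ and $\sum_{i\in I}t_i\le1$, then*
$$\mathbb P(U_i\le t_i\text{ for all }i\in I)^2\le MH^{-|I|}.$$

*Proof.* Take $f_i=g_{t_i,H}$ for $i\in I$ and $f_i=1$ otherwise. By (3), $\Phi=H^{|I|}$ almost everywhere on the orthant. Apply (2) and the Cauchy–Schwarz inequality. ∎

**Property 2.** *With $m$ as in Theorem 2, $M\gtrsim H^m$.*

*Proof.* Let $J$ count the coordinates of $U$ in $[0,1/m]$. We have
$$m-1+\frac1m\le\frac dm=\mathbb EJ\le m-1+d\,\mathbb P(J\ge m).$$
Hence some fixed set of $m$ coordinates lies in $[0,1/m]$ with probability $\gtrsim1$. Lemma 1 concludes. ∎

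When $d=m(m+1)$, this argument just fails with $m+1$ in place of $m$. The copulas that escape it must concentrate near a single point, which has its own cost.

**Property 3 (Critical dimensions).** *If $d=m(m+1)$, then $M\gtrsim H^{m+1-2/(d+1)}$.*

*Proof.* The proof is given in Appendix A. ∎

For two margins, a corner of the square gives a stronger bound on the price.

**Property 4 (Two margins).** *$R_2(H)\ge\sqrt H/4$.*

*Proof.* Put $t=1/(1+\sqrt H)$ and $p=\mathbb P(U_2>1-t\mid U_1\le t)$. By the Cauchy–Schwarz inequality,
$$\int_{[0,t]\times[1-t,1]}c^2\ge p^2,\qquad \int_{[0,t]\times[0,1-t]}c^2\ge\frac{(1-p)^2t}{1-t}=\frac{(1-p)^2}{\sqrt H}.$$
The margins $(g_{t,H},1)$ have $\Lambda=\sqrt H$, and $\Phi=H$ on the first rectangle. The margins $(g_{t,H},g_{1-t,H})$ have $\Lambda=H$, and $\Phi=H^2$ on the second. The price is therefore at least $\sqrt H\max(p^2,(1-p)^2)\ge\sqrt H/4$. ∎

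### 3.2 An upper bound from the support

For $2\le k\le d$, define
$$A_k=\{u\in[0,1]^d:\ \text{any $k$ coordinates of $u$ sum to at least }1\}.$$
These sets are symmetric and increase with $k$.

**Lemma 2 (Tail of a weight).** *Let $f\ge1-s$ be a nonincreasing density on $[0,1]$, where $0\le s<1$, and let $\phi$ be its weight. Then*
$$\phi(u)\le\frac{1-s}{u-s}\quad(s<u<1),\qquad \int_s^1\phi\le1-s .$$

*Proof.* Let $x=F^{-1}(u)$. From $1-u\ge(1-s)(1-x)$ we get $u-s\le(1-s)x$. Monotonicity gives $xf(x)\le u\le1$, and the first bound follows.

Now let $x_0=F^{-1}(s)$ and $r=f-(1-s)\ge0$. Then $\int_{x_0}^1r=(1-s)x_0$ and $x_0f(x_0)\le s$. Hence
$$\int_s^1\phi=\int_{x_0}^1f^2=(1-s)^2+\int_{x_0}^1rf\le(1-s)^2+(1-s)x_0f(x_0)\le1-s .\qquad∎$$

**Lemma 3.** *Let $q\ge0$ vanish outside $A_k$ and have all its one-dimensional margins bounded by $\theta$. For every $f\in\mathcal D_d(H)$,*
$$\int q\,\Phi\le4d(k-1)\big(k(k+1)\big)^{d-k}\ \theta\,H^{k-2}\Lambda(f).$$

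*Proof.* Take $s_i$ as in (1), write $\Lambda=\Lambda(f)$, and put
$$\omega_i=\phi_i+\frac{\Lambda}{1-s_i}\,\phi_i\mathbf 1_{(s_i,1)},$$
omitting the second term if $s_i=1$. Lemma 2 gives $\int\omega_i\le2\Lambda$. It thus suffices to prove that, for almost every $u\in A_k$,
$$\Phi(u)\le2(k-1)\big(k(k+1)\big)^{d-k}H^{k-2}\sum_i\omega_i(u_i). \tag{4}$$
We may assume that $u\in(0,1)^d$ and that all sums of $k$ coordinates exceed $1$.

By Lemma 2, $\phi_i(u_i)>k(k+1)$ implies $u_i<s_i+1/(k(k+1))$. If this happened for $k+1$ indices, the corresponding coordinates would sum to less than $1+1/k$. Averaging over their subsets of size $k$ shows that this is impossible in $A_k$. So there is a set $I$ of size $k$ outside which $\phi_i(u_i)\le k(k+1)$.

Since $\sum_{i\in I}u_i>1\ge\sum_{i\in I}s_i$, some $i\in I$ has $u_i>s_i$. There are two cases.

- If $1-u_i\le(1-s_i)/2$, then $\phi_i(u_i)\le2$ by Lemma 2. Any $j\in I\setminus\{i\}$ satisfies $\phi_i(u_i)\phi_j(u_j)\le2\omega_j(u_j)$.
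- Otherwise, some $j\in I\setminus\{i\}$ has $u_j\ge(1-s_i)/(2(k-1))$. As $\phi_j$ is nonincreasing, $\phi_j(u_j)\le\Lambda/u_j$. Hence $\phi_i(u_i)\phi_j(u_j)\le2(k-1)\omega_i(u_i)$.

Bounding the other $k-2$ weights of $I$ by $H$ gives (4). ∎

### 3.3 Constructive method for near-optimal copulas

For a function $q$ on $[0,1]^d$, let $\bar q$ be the average of its $d$ one-dimensional margins. *Symmetrizing* $q$ means averaging it over all permutations of the coordinates. This makes every margin equal to $\bar q$, does not increase $\sup q$, and preserves the property of vanishing outside $A_k$.

Let $T=[1/2,1]$ and $d\ge3$. The *repair* of a product density $p=p^1\otimes\dots\otimes p^d$ is
$$p^\sharp=\sum_{i=1}^d p^i\otimes e_T\otimes\dots\otimes e_T .$$
It vanishes outside $A_3$, and
$$\overline{p^\sharp}=\bar p+(d-1)e_T. \tag{5}$$
A repair thus moves mass into $A_3$ at the cost of an excess of margin on $T$. The next lemma supplies a deficit to cancel this excess.

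**Lemma 4.** *Let $n$ be an integer with $2\le n<d<n(n+1)$. There exist $\beta>0$ and a bounded function $w\ge0$, depending only on $n$ and $d$, such that $w$ vanishes outside $A_{n+1}$ and all its margins equal $1-\beta e_T$.*

*Proof.* Since $n^2>d-n$, we can fix $0<\beta_0<1/2$ with $(1-2\beta_0)n^2>d-n$. Put
$$\chi=1-\beta_0e_T,\qquad a=(1-\beta_0)\frac nd,\qquad b=(1-\beta_0)\frac{d-n}d .$$
Cut $[0,1]$, from left to right, into intervals $X_1,\dots,X_N,Y_N,\dots,Y_1$ such that $\int_{X_j}\chi=a/N$ and $\int_{Y_j}\chi=b/N$. Let $p_j$ be the probability density proportional to $\chi^{\otimes d}$ on $X_j^n\times Y_j^{d-n}$. Then
$$\frac{1-\beta_0}N\sum_j\bar p_j=\chi.$$

Since $1-2\beta_0\le\chi\le1$, the $n+1$ smallest coordinates of a point of $X_j^n\times Y_j^{d-n}$ sum to at least
$$\frac{(j-1)na}N+1-\frac{jb}{(1-2\beta_0)N}.$$
Our choice of $\beta_0$ gives $na>b/(1-2\beta_0)$. This quantity is therefore at least $1$ for all $j>j_0$, where $j_0$ does not depend on $N$. For $N>j_0$, let $w$ be the symmetrization of
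$$\frac{1-\beta_0}N\Big(\sum_{j\le j_0}p_j^\sharp+\sum_{j>j_0}p_j\Big).$$
It is bounded and vanishes outside $A_{n+1}$. By (5), its margins are $1-\beta e_T$ with $\beta=\beta_0-(1-\beta_0)(d-1)j_0/N$. We fix $N$ large enough that $\beta>0$. ∎

*Proof of Theorem 2.* The lower bounds are Properties 2, 3 and 4. We construct a copula in each case.

**Case $d<m(m+1)$.** Here $2\le m<d$. Take $w$ and $\beta$ from Lemma 4 with $n=m$. Then $c=w+\beta e_{T^d}$ is a bounded copula density that vanishes outside $A_{m+1}$. Lemma 3, applied to $c^2$, gives a price $\lesssim H^{m-1}$.

**Case $d=m(m+1)\ge6$.** Put $k=m+1$ and $N=\lceil H^{1/(d+1)}\rceil$. For $1\le j\le N$, let
$$X_j=\Big[\frac{j-1}{kN},\frac j{kN}\Big],\qquad Y_j=\Big[1-\frac{mj}{kN},\,1-\frac{m(j-1)}{kN}\Big].$$
These intervals cover $[0,1/k]$ and $[1/k,1]$ respectively. For $j<N$, the box $X_{j+1}^m\times Y_j^{m^2}$ lies in $A_k$, because $m\min X_{j+1}+\min Y_j=1$. Let $q$ be the symmetrization of
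$$\frac1N\sum_{j=1}^{N-1}e_{X_{j+1}^m\times Y_j^{m^2}}+\frac1N\Big(e_{X_1^m\times Y_N^{m^2}}\Big)^\sharp .$$
Then $q$ vanishes outside $A_k$, and by (5) its margins equal $1+(d-1)e_T/N$. The boxes have disjoint interiors, so $q\lesssim N^{d-1}$. The margins of $q^2$ are therefore $\lesssim N^{d-1}$.

Take $w$ and $\beta$ from Lemma 4 with $n=m+1$, and set $\lambda=(d-1)/(\beta N)$. Then
$$c=\frac{q+\lambda w}{1+\lambda}$$
is a copula density, and $c^2\le2q^2+2\lambda^2w^2$. Apply Lemma 3 to $q^2$ on $A_{m+1}$ and to $w^2$ on $A_{m+2}$. The price is
$$\lesssim N^{d-1}H^{m-1}+N^{-2}H^m\asymp H^{m-2/(d+1)}.$$

**Case $d=2$.** Put $N=\lceil\sqrt H/2\rceil$, $I_j=((j-1)/N,j/N]$ and $D=\bigcup_{j=2}^NI_j\times I_{N+2-j}$. Then $D\subset A_2$, and
$$c(u,v)=(N-1)\mathbf 1_D(u,v)+\mathbf 1_{\{\min(u,v)\le1/N\}}$$
is a copula density whose two terms have disjoint supports. The margins of $c^2\mathbf 1_D$ are at most $N-1$, so by Lemma 3 the set $D$ contributes at most $8(N-1)\Lambda(f)$ to (2). Each of the two strips contributes at most $H\Lambda(f)/N$. The price is at most $8(N-1)+2H/N\le8\sqrt H$. ∎

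**Remark 2 (Dependence on $H$).** When $d$ is not of the form $m(m+1)$, the copula above does not depend on $H$. It has the optimal order for all values of $H$ at once.

## 4 The number of local copulas

We now allow a list of copulas, from which one is selected once the sorted margins are known.

**Theorem 3.** *There is a constant $K_d$, depending only on $d$, such that:*

1. *for every $K\ge1$, a family with price at most $K$ on $\mathcal D_d(H)$ has at least $e^{-K_dK}H^{(d-1)/2}$ members;*
2. *some family with at most $K_dH^{(d-1)/2}$ members has price at most $K_d$ on $\mathcal D_d(H)$.*

### 4.1 Margins that share a nearly optimal copula

*Proof of part 1.* Let $\Delta=\{t\in[0,2/3]^d:\sum_i t_i=1\}$, a polytope of dimension $d-1$. For $t\in\Delta$, the margins $f^t=(g_{t_i,H})_i$ have $\Lambda(f^t)=H$ and weights at least $1/3$. Say that $\mathbf C$ *serves* $t$ if $L(\mathbf C,f^t)\le KH$.

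Put $\varepsilon=\sqrt{3^dK/H}$ and $E_i(t)=\{u:u_i\le t_i\}$, and let $\mathbb P$ be the law with density $c$. If $\mathbf C$ serves $t$, then (2), (3) and the Cauchy–Schwarz inequality give
$$\int_{E_i(t)}c^2\le3^dK,\qquad \mathbb P\big(E_i(t)\cap E_j(t)\big)\le\varepsilon\quad(i\ne j). \tag{6}$$
By Bonferroni's inequality, $\bigcup_iE_i(t)$ has probability at least $1-\binom d2\varepsilon$.

Suppose that $\mathbf C$ serves $t$ and $t'$, where $\delta=\|t-t'\|_\infty\ge2d^2\varepsilon$. Exchanging them if necessary, $t_i'=t_i+\delta$ for some $i$. From the strip $\{t_i<u_i\le t_i'\}$, remove the points outside $\bigcup_jE_j(t)$ and the points of $\bigcup_{j\ne i}E_j(t')$. This removes probability at most $d^2\varepsilon\le\delta/2$. Each remaining point satisfies $t_j'<u_j\le t_j$ for some $j\ne i$. The remaining set $W\subset E_i(t')$ thus satisfies
$$\delta/2\le\mathbb P(W)\le\delta,\qquad \operatorname{vol}(W)\le d\delta^2. \tag{7}$$

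Choose a set $\mathcal N\subset\Delta$, $2d^2\varepsilon$-separated in the supremum norm, with $|\mathcal N|\gtrsim\varepsilon^{1-d}$. Let $\mathcal S$ be the part of $\mathcal N$ served by $\mathbf C$, and suppose $|\mathcal S|>8^{d(n-1)}$ for an integer $n\ge1$. Then $\mathcal S$ contains pairs at positive distances $\delta_1,\dots,\delta_n$ with $\delta_{l+1}\le\delta_l/8$. To see this, take a pair realizing the diameter $\delta_1$ and enclose $\mathcal S$ in a cube of side $\delta_1$. Cut it into $8^d$ equal cubes, and repeat within the most populated one.

Let $W_1,\dots,W_n$ be the corresponding sets (7). The sets $W_l\setminus\bigcup_{l'>l}W_{l'}$ are disjoint and have probability at least $\delta_l/2-\delta_l/7\ge\delta_l/3$. By the Cauchy–Schwarz inequality, the integral of $c^2$ over each is at least $1/(9d)$. They all lie in $\bigcup_i\{u_i\le\max_{t\in\mathcal S}t_i\}$, where the integral of $c^2$ is at most $d3^dK$ by (6).

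Hence $n\le9d^23^dK$, so one copula serves at most $8^{9d^33^dK}$ points of $\mathcal N$. All $\gtrsim(H/K)^{(d-1)/2}$ points must be served, which proves part 1. ∎

### 4.2 Construction of the family

Let $t_1,\dots,t_d\ge0$ sum to $1$, and let $\rho_i$ be probability densities on $[0,1]$ with $(1-t_i)\rho_i\le1$. The functions $\gamma_i=1-(1-t_i)\rho_i$ take values in $[0,1]$ and have integral $t_i$. Consequently,
$$c(u)=\sum_i\gamma_i(u_i)\prod_{j\ne i}\rho_j(u_j)$$
is a copula density. This form is modelled on the mixture decomposition of indetermination (see [2, 3]). By (2) and the Cauchy–Schwarz inequality,
$$L(\mathbf C,f)\le d\sum_i\Big(\int\gamma_i^2\phi_i\Big)\prod_{j\ne i}\int\rho_j^2\phi_j . \tag{8}$$

*Proof of part 2.* We assign such a copula to each $f\in\mathcal D_d(H)$, then count the copulas used. Write $\Lambda=\Lambda(f)$. Increase the $s_i$ in (1) so that they sum to $1$. At the cost of a factor $d$ in the count, assume that $s_d$ is the largest. Put $\sigma=1-s_d\le1-1/d$, and note that $s_i\le\min(\sigma,1/2)$ for $i<d$.

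If $\sigma H\le1$, Property 1 shows that independence has average likelihood at most $2^{d-1}\Lambda$. From now on, assume $\theta=(\sigma H)^{-1/2}<1$.

**Rounding the parameters.** Since $f_d\ge\sigma>0$, the function $r(z)=1/\phi_d(1-z)$ is a positive nonincreasing probability density, with $r\le1/\sigma$ and $\int1/r\le\Lambda$. Put
$$\eta=\max\Big(\theta,\int_\sigma^1r\Big)\le1 .$$
We have $\int_0^\sigma(1/\sigma-r)\le\eta$, so monotonicity gives $r(z)\ge1/(2\sigma)$ for $0<z<\sigma(1-2\eta)$.

Let $\delta$ be the power of two in $(\sigma\eta/(4d^2),\,\sigma\eta/(2d^2)]$. For $i<d$, round $s_i$ up to a multiple $t_i$ of $\delta$, and let $\rho_i=e_{(t_i,1]}$. Since $t_i\le3/4$, Lemma 2 gives
$$\int\rho_i^2\phi_i\le4\qquad(i<d). \tag{9}$$
Define
$$\sigma'=\sum_{i<d}t_i,\qquad t_d=1-\sigma',\qquad b=\max(0,\sigma'-9d^2\delta),\qquad \mu=1-b/\sigma' .$$
From $\sigma\le\sigma'\le\sigma+d\delta$ we obtain $\sigma'\le\min(2\sigma,1-1/(2d))$ and $\mu\le5\eta$. Moreover, either $b=0$ or $b<\sigma(1-2\eta)$.

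**Choosing the last density.** We take $\rho_d(u)=\rho(1-u)$, where
$$\rho=\frac1{\sigma'}\mathbf 1_{[0,b]}+\mu\nu$$
and $\nu$ is a density on $(b,1]$. Let $z_j=64^j\sigma'$, and let $\ell$ be the largest integer with $z_\ell\le1$. The density $\nu$ is one of
$$e_{(b,1]},\qquad e_{(b,\sigma']},\qquad \sum_{j=1}^\ell\frac{n_j}\ell\,e_{(z_{j-1},z_j]}, \tag{10}$$
where the $n_j$ are nonnegative integers with sum $\ell$. The third form is allowed only if $\ell\ge1$. Each choice gives a probability density $\rho\le1/\sigma'$, as required. We claim that one of them satisfies
$$\int\rho_d^2\phi_d=\int\frac{\rho^2}r\lesssim1+\theta^2\Lambda. \tag{11}$$

The interval $[0,b]$ contributes at most $2\sigma b/\sigma'^2\le2$. If $\eta=\theta$, take the first form in (10). Since $1-b\ge1/(2d)$, the remaining contribution is $\lesssim\theta^2\Lambda$.

Otherwise, $\int_{\sigma'}^1r\ge\eta-d\delta/\sigma\ge\eta/2$. With $p_j=z_jr(z_j)$, monotonicity gives $\sum_{j=0}^\ell p_j\ge\eta/128$. There are two cases.

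- If $p_0\ge\eta/256$, take the second form. The remaining contribution is at most $\mu/p_0\lesssim1$.
- If not, $p=\sum_{j=1}^\ell p_j\ge\eta/256$. As $\sum_{j=1}^\ell\lfloor2\ell p_j/p\rfloor\ge\ell$, we can take the third form with $n_j\le2\ell p_j/p$. The remaining contribution is at most $2\mu^2\sum_{j=1}^\ell(n_j/\ell)^2/p_j\le4\mu^2/p\lesssim1$.

This proves (11).

**Bounding the price.** We have $\int\gamma_d^2\phi_d\le\Lambda$. For $i<d$, we have $\int\gamma_i^2\phi_i\le\min(\Lambda,Ht_i)\le\min(\Lambda,2\theta^{-2})$. Inserting these bounds, (9) and (11) in (8) yields
$$L(\mathbf C,f)\lesssim\Lambda+\min(\Lambda,\theta^{-2})(1+\theta^2\Lambda)\le3\Lambda .$$

**Counting.** The copula is determined by $\delta$, by $(t_i)_{i<d}$ and by the choice in (10). Fix an integer $a\ge0$, and consider the margins with $2^{-a-1}<\sigma\le2^{-a}$. For these, $\delta$ is a power of two with $(2^aH)^{-1/2}\lesssim\delta\le2^{-a}$. For each $\delta$, there are $\lesssim(2^{-a}/\delta)^{d-1}$ possible vectors $(t_i)$. For each vector, (10) offers at most $2+4^\ell\le2+\sigma^{-1/3}\lesssim2^{a/3}$ choices. Summing over $\delta$ and then over $a$, the number of copulas is
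$$\lesssim1+\sum_{a\ge0}2^{a/3}\,(2^{-a}H)^{(d-1)/2}\lesssim H^{(d-1)/2},$$
because $(d-1)/2>1/3$. ∎

## 5 Conclusion

The non-existence of a margin-free indetermination copula, observed in [4], persists when one only asks for an approximation. For eligible margins bounded by $H$, every copula chosen in advance loses a positive power of $H$ in the worst case. Without sorting, independence is the best choice and the exponent is $d-1$. With sorting, the exponent drops to about $\sqrt d$, and a large constant price takes a list of order $H^{(d-1)/2}$ copulas.

The constants in Theorems 2 and 3 have not been optimized. We have also not treated margins that violate the positivity condition in (1), for which $\pi^+$ is no longer a coupling.

## Appendix A. Proof of Property 3

Put $k=m+1$ and $\varepsilon=H^{-1/(d+1)}$, so that $d=mk$. We must show $M\gtrsim\varepsilon^2H^k$. We may assume that $M\le\varepsilon^2H^k$ and, since $M\ge1$, that $H$ is large in terms of $d$.

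Let $U_{(1)}\le\dots\le U_{(d)}$ be the ordered coordinates of $U$. By Lemma 1 and a union bound,
$$\mathbb P\big(U_{(1)}\le t_1,\dots,U_{(k)}\le t_k\big)\le d^k\varepsilon\qquad\text{whenever } t_i\ge0,\ \sum_{i\le k}t_i\le1. \tag{12}$$
The argument has three parts:

- isolate an exceptional event of probability $\lesssim\varepsilon$ (A.1);
- show that, with probability $\gtrsim\varepsilon$, all coordinates are within distance $\lesssim\varepsilon$ of $1/k$ (A.2);
- choose margins for which this concentration is costly (A.3).

### A.1 An exceptional event

Let $J$ count the coordinates of $U$ in $[0,1/k]$, so that $\mathbb EJ=m$. By (12), $\mathbb P(J>m)\le d^k\varepsilon$. Consequently,
$$\mathbb P(J<m)\le\mathbb E(m-J)_+=\mathbb E(J-m)_+\le d^{k+1}\varepsilon .$$
On $\{J=m\}$, define the nonnegative variables
$$\alpha_i=\frac1k-U_{(i)}\quad(1\le i\le m),\qquad \beta_j=U_{(m+j)}-\frac1k\quad(1\le j\le m^2).$$
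Fix $\delta=1/(8m^2d)$. For $0<\tau\le1/(2k)$, consider the events
$$G=\Big\{J=m,\ \beta_1\le\tau,\ \sum_i\alpha_i\le\beta_1+\delta\tau\Big\},$$
$$B=\{J\ne m\}\cup\Big\{J=m,\ \beta_1\le\tau,\ \sum_i\alpha_i>\beta_1+\delta\tau\Big\}.$$

On the second part of $B$, let $\alpha_i'$ be $\min(\alpha_i,\tau)$ rounded down to a multiple of $\delta\tau/m$. Note that $\tau$ is such a multiple. We have $\sum_i\alpha_i'\ge\beta_1$, because either some $\alpha_i'$ equals $\tau$, or the rounding loses at most $\delta\tau$ in total. Thus the event in (12) occurs with
$$t_i=\frac1k-\alpha_i'\quad(i\le m),\qquad t_k=\frac1k+\sum_i\alpha_i' .$$
These numbers are nonnegative and sum to $1$, and there are at most $(1+m/\delta)^m$ such vectors. It follows that $\mathbb P(B)\le K_0\varepsilon$, where $K_0$ depends on $d$ but not on $\tau$. We now fix
$$\tau=8(d+1)K_0\,\varepsilon ,$$
which is at most $1/(2k)$ for large $H$.

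### A.2 Concentration near $(1/k,\dots,1/k)$

Define
$$\psi_-(u)=\big(\tau-m(1/k-u)\big)_+\mathbf 1_{\{u\le1/k\}},\qquad \psi_+(u)=\big(\tau-(u-1/k)\big)_+\mathbf 1_{\{u>1/k\}} .$$
Their integrals are $\tau^2/(2m)$ and $\tau^2/2$. Since $U$ has uniform margins, the variable
$$Z=m\sum_{i=1}^d\psi_-(U_i)-\sum_{i=1}^d\psi_+(U_i)$$
has mean zero. Let $Q=G\cap\{\beta_{m^2}\le\tau\}$. We bound $Z$ from below.

- On $B$, we have $Z\ge-d\tau$.
- Outside $B\cup G$, we have $J=m$ and $\beta_1>\tau$, so $Z\ge0$.
- On $G$, the first term of $Z$ is at least $m^2(\tau-\sum_i\alpha_i)\ge m^2(\tau-\beta_1)-m^2\delta\tau$. The subtracted sum is at most $m^2(\tau-\beta_1)$, and at most $(m^2-1)(\tau-\beta_1)$ on $G\setminus Q$.

On $G$ some coordinate lies in $(1/k,1/k+\tau]$, so $\mathbb P(G)\le d\tau$. From $\mathbb EZ=0$ we deduce
$$\mathbb E\big[(\tau-\beta_1)\mathbf 1_{G\setminus Q}\big]\le m^2\delta d\,\tau^2+d\tau\,\mathbb P(B)=\frac{\tau^2}8+d\tau\,\mathbb P(B).$$
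On the other hand,
$$\frac{\tau^2}2=\mathbb E\,\psi_+(U_1)\le\mathbb E\big[(\tau-\beta_1)\mathbf 1_{G\setminus Q}\big]+\tau\,\mathbb P(Q)+\tau\,\mathbb P(B).$$
Our choice of $\tau$ ensures $(d+1)\mathbb P(B)\le\tau/8$. The two inequalities therefore give $\mathbb P(Q)\ge\tau/4$.

### A.3 Choice of the margins

On $Q$, exactly $m$ coordinates lie in $[1/k-2\tau,1/k]$, and all the others lie in $(1/k,1/k+\tau]$. For some fixed set $I$ of $m$ indices, the corresponding box $\Gamma$ has probability $\gtrsim\tau$. Its volume is $2^m\tau^d$, so
$$\int_\Gamma c^2\gtrsim\tau^{2-d}.$$

Let $h=m/(k^2\tau)$, which belongs to $(1,H]$ for large $H$. Take $f_i=g_{1/k,H}$ for $i\in I$, take $f_j=g_{1/k,h}$ for one index $j\notin I$, and take the other margins uniform. Then $f\in\mathcal D_d(H)$. By (3), the weight of $f_j$ equals $h$ up to $1/k+\tau$. Hence $\Phi=H^mh$ almost everywhere on $\Gamma$, and
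$$M\ge H^mh\int_\Gamma c^2\gtrsim H^m\tau^{1-d}\asymp H^{m+1-2/(d+1)} .\qquad∎$$

## References

[1] Aharoni, R., Holzman, R., and Krivelevich, M. On a theorem of Lovász on covers in $r$-partite hypergraphs. *Combinatorica 16*, 2 (1996), 149–174.

[2] Bertrand, P. Maximizing Rényi entropy over the transportation polytope: structure and algorithm. arXiv:2601.09347 (2026).

[3] Bertrand, P., Broniatowski, M., and Marcotorchino, J.-F. A constructive method to minimize couple matchings. arXiv:2012.14674.

[4] Bertrand, P., Broniatowski, M., and Marcotorchino, J.-F. Continuous indetermination and average likelihood minimization. arXiv:2105.01348 (2021).

[5] Bhatia, R., and Davis, C. A better bound on the variance. *American Mathematical Monthly 107* (2000), 353–357.

[6] Calvillo, G., and Romero, D. On the closest point to the origin in transportation polytopes. *Discrete Applied Mathematics 210* (2016), 88–102.

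[7] Dhaene, J., and Denuit, M. The safest dependence structure among risks. *Insurance: Mathematics and Economics 25* (1999), 11–21.

[8] Huyot, B., Mabiala, Y., and Marcotorchino, J.-F. Optimal transport, independence versus indetermination duality, impact on a new copula design. *Geometric Science of Information* (2015), 68–76.

[9] Marcotorchino, J.-F. Utilisation des comparaisons par paires en statistique des contingences. *Publication du Centre Scientifique IBM de Paris* (1984), 1–57.

[10] Puccetti, G., and Wang, R. Extremal dependence concepts. *Statistical Science 30* (2015), 485–517.

[11] Ryff, J. V. Measure preserving transformations and rearrangements. *Journal of Mathematical Analysis and Applications 31* (1970), 449–458.
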